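# The Fault-Tolerant Facility Location Problem with Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamiyama introduced fault-tolerant facility location with a penalty given by a Lovász extension, and asked what happens for more general discrete convex penalties. We give upper and lower bounds for three classes of penalties, accessed through value oracles.

For M♮-convex penalties and $n$ clients, we give a combinatorial algorithm that loses a factor $(1+\varepsilon)H_n$ on the opening cost and nothing on the connecting cost or the penalty. Here $H_n$ is the $n$-th harmonic number. The algorithm needs no triangle inequality, and its ratio is asymptotically optimal even on a line unless P = NP.

For metric instances with a monotone convex penalty whose growth has degree $p$, the best ratio is $\Theta(p/\log p)$ as $p\to\infty$. When all requirements are one, it is $(\alpha_*+o(1))\,p/\ln p$, where $\alpha_*=1.463\ldots$ is the Guha–Khuller constant.

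If such a penalty also has increasing marginals, as M♮-convex functions do, the ratio drops to $O(\sqrt p)$. This order is optimal under the Unique Games Conjecture.

## 1 Introduction

The approximability of the metric facility location problem is now understood. Guha and Khuller [9] proved hardness below the root $\alpha_*=1.463\ldots$ of $\alpha=1+2e^{-\alpha}$. Building on [20], Hajiaghayi, Mahdian and Mirrokni [11] attained this ratio.

In the fault-tolerant variant, due to Jain and Vazirani [13], a client may require several distinct facilities. Byrka, Srinivasan and Swamy [3] gave a $1.7245$-approximation algorithm for it. In the variant with submodular penalties, due to Hayrapetyan, Swamy and Tardos [12], clients may be rejected at a submodular cost. Li, Du, Xiu and Xu [16] obtained ratio $2$ for it.

Kamiyama [14] combined these variants by applying the Lovász extension of a monotone submodular function to the vector of missing connections. He obtained ratio $3H_R$, where $R$ is the largest requirement. He asked whether a constant is possible, and proposed replacing the Lovász extension by a more general discrete convex function.

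A Lovász extension makes simultaneous outages cheaper than separate ones. Many convex penalties do the opposite: they express service quotas, or make it expensive to neglect a whole group of clients. Known results in this direction concern quotas without fault tolerance. For $k$ classes of clients there is an $O(\log k)$-approximation algorithm [4], and there is a constant ratio when $k$ is fixed [2].

In this paper, we take up Kamiyama's proposal. The classes below are defined in Section 2, and $n$ denotes the number of clients.

| Penalty | Upper bound | Lower bound |
|---|---|---|
| M♮-convex | $(1+\varepsilon)H_n$ | $(1-\varepsilon)\ln n$ unless P = NP |
| degree $p$, increasing marginals | $O(\sqrt p)$ | $0.6\sqrt p$ for large $p$, under the Unique Games Conjecture |
| degree $p$ | $(1.7245+o(1))\,p/\ln p$, and $(\alpha_*+o(1))\,p/\ln p$ if $R=1$ | $(\alpha_*-o(1))\,p/\ln p$ with subexponentially many queries |

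The first upper bound holds for arbitrary connecting costs, and the other two hold for metric costs. All lower bounds hold for metric instances with $R=1$. The second lower bound holds even for M♮-convex penalties.

The first upper bound does not depend on $R$ or on the range of the penalty. This is special to M♮-convexity: with increasing marginals alone, polynomially many queries cannot give a ratio $o(n/\log^2 n)$. A Lovász extension has degree one, so we also obtain a constant ratio for the problem of [14].

Several ingredients come from earlier work. Our local search uses Rosenthal's potential [21], which Gupta, Lee and Li [10] applied to set cover. We combine it with Murota's multiple exchange theorem [19]. Young [25] obtained a guarantee of the same shape for non-metric facility location without fault tolerance or penalties. The other two algorithms use threshold rounding as in [12, 16] and greedy covering in the style of Wolsey [24]. The lower bounds use the connection between quotas and set cover [4], pairwise independent tests [1], the instances of [9], and the hidden-set method (see [23]).

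**Organization.** Section 2 defines the problem and the penalties. Section 3 describes three algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds. Section 6 lists what remains open.

**Notation.** We write $H_k:=1+\frac12+\dots+\frac1k$ and $H_0:=0$. The $j$-th unit vector is $\chi_j$, and $\chi_0$ is the zero vector. For a vector $w$ and a set $X$, we write $w(X):=\sum_{e\in X}w(e)$. Vectors are compared componentwise, and "monotone" means non-decreasing.

## 2 Problem Formulation

An instance has a set $F=\{1,\dots,m\}$ of facilities and a set $D$ of $n$ clients. The opening costs $f_i$ and the connecting costs $c_{i,j}$ are non-negative integers. Client $j$ has an integer requirement $r_j$ with $1\le r_j\le m$, and $R:=\max_j r_j$. The instance is *metric* if
$$c_{i,j}\le c_{i,j'}+c_{i',j'}+c_{i',j}\qquad(i,i'\in F,\ j,j'\in D).$$
A penalty $h$ is defined on the box $\{d\in\mathbb Z^D\mid 0\le d\le r\}$. It takes values in $\mathbb R_+\cup\{+\infty\}$, satisfies $h(0)<\infty$, and is given by a value oracle.

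Let $E:=F\times D$ and $E_i:=\{i\}\times D$. For $A\subseteq E$, define
$$\ell_i(A):=|A\cap E_i|,\qquad f(A):=\sum_{i:\ \ell_i(A)\ge1}f_i,\qquad d_A(j):=\max\{0,\ r_j-\deg_A(j)\},$$
where $\deg_A(j)$ is the number of pairs in $A$ containing $j$. We call $A$ an *assignment* if $\deg_A\le r$. The goal is to find an assignment minimizing
$$\xi(A):=f(A)+c(A)+h(d_A).$$
The minimum is denoted by $\mathrm{OPT}$. From any $A\subseteq E$, we can delete surplus pairs to get an assignment with the same vector $d_A$ and no larger cost.

A function $h$ on integer vectors, with value $+\infty$ outside its domain, is *M♮-convex* if it has the following property [18]. For all $d,d'$ with finite values and every $j$ with $d(j)>d'(j)$, there is $k$, either equal to $0$ or satisfying $d(k)<d'(k)$, such that
$$h(d)+h(d')\ge h(d-\chi_j+\chi_k)+h(d'+\chi_j-\chi_k).\tag{1}$$
One example is $\sum_G\phi_G(d(G))$, where the sets $G$ form a laminar family and each $\phi_G$ is convex. Another is the indicator function of an integral polymatroid.

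We identify sets with their characteristic vectors and use two facts about an M♮-convex set function $\omega$.

- **Minimization** [18, Chapters 6 and 10]. The sum of $\omega$ and a linear function can be minimized over the subsets of a given set in polynomial time, starting from any such subset with finite value.
- **Multiple exchange** [19]. For all $A,B$ with finite values and every $S\subseteq B\setminus A$, there is $T\subseteq A\setminus B$ with
$$\omega(A)+\omega(B)\ge\omega((A\setminus T)\cup S)+\omega((B\setminus S)\cup T).\tag{2}$$

A finite penalty has *increasing marginals* if, for every $j$, the difference $h(d+\chi_j)-h(d)$ is monotone in $d$ within the box. Every finite M♮-convex penalty has this property, by (1) applied to $d+\chi_j+\chi_{j'}$ and $d$.

Let $p$ be a positive integer. A penalty has *degree $p$* if it is the restriction of a monotone convex function $\bar h\colon\mathbb R_+^D\to\mathbb R_+$ with
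$$\bar h(\lambda z)\le\lambda^p\,\bar h(z)\qquad(\lambda\ge1,\ z\in\mathbb R^D_+).\tag{3}$$
For such penalties, we assume that the oracle evaluates $\bar h$ at rational points. The penalty of [14] has degree one. The $p$-th power of a monotone norm has degree $p$. A sum of $p$-th powers of non-negative linear forms has degree $p$ and increasing marginals.

Define $\omega(A):=c(A)+h(d_A)$ if $A$ is an assignment, and $\omega(A):=+\infty$ otherwise.

**Lemma 1.** If $h$ is M♮-convex, then so is $\omega$.

**Proof.** Let $A,B$ have finite values, and let $e=(i,j)\in A\setminus B$. Exchanging pairs between $A$ and $B$ preserves $c(A)+c(B)$.

If $\deg_A(j)\le\deg_B(j)$, then $B\setminus A$ has a pair containing $j$. Exchanging it with $e$ changes no degree, so (1) holds for $\omega$ with equality.

Otherwise $d_B(j)>d_A(j)$. Apply (1) to $d_B$, $d_A$ and $j$ to obtain $k$. If $k=0$, move $e$ from $A$ to $B$. If $k\ne0$, then $\deg_B(k)>\deg_A(k)$, and we exchange $e$ with a pair of $B\setminus A$ containing $k$. In both cases the new sets are assignments with vectors $d_A+\chi_j-\chi_k$ and $d_B-\chi_j+\chi_k$. This gives (1) for $\omega$. □

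## 3 Algorithms

The first algorithm is for M♮-convex penalties. Let $1/\varepsilon$ be a positive integer. Define
$$g_i:=(1+\varepsilon)f_i,\qquad \Phi(A):=\omega(A)+\sum_{i\in F}g_iH_{\ell_i(A)}.$$
Each pair $e\in A\cap E_i$ has the share $\pi_A(e):=g_i/\ell_i(A)$. Thus $\pi_A(A)=(1+\varepsilon)f(A)$.

In one move, a single facility offers connections at a uniform price. Any current connection may be dropped, including connections of clients that do not accept the offer.

**Algorithm LocalSearch**

**Step 1:** Choose any $A$ with $\deg_A=r$.

**Step 2:** Do the following.

- **(2-a)** For every $i\in F$ and $k\in\{1,\dots,n\}$, find a set $A_{i,k}$ minimizing
$$\omega(Z)+\pi_A(Z\setminus E_i)+\frac{g_i}{k}\,\ell_i(Z)\qquad\text{over }Z\subseteq A\cup E_i.\tag{4}$$
- **(2-b)** Let $A'$ be a set $A_{i,k}$ with the smallest value of $\Phi$. Put $\delta(A):=\Phi(A)-\Phi(A')$.
- **(2-c)** If $(m+1)\delta(A)>\varepsilon f(A)$, replace $A$ by $A'$ and repeat Step 2.

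**Step 3:** Output $A$.

By Lemma 1, Step (2-a) takes polynomial time.

The other two algorithms are for metric instances with a penalty of degree $p$. If $\mathrm{OPT}<1$, an optimal assignment uses only pairs with $f_i=c_{i,j}=0$. By monotonicity, taking all such pairs and deleting the surplus is then optimal. Both algorithms also consider this assignment, so we may assume $\mathrm{OPT}\ge1$.

We use the convex relaxation
$$\begin{aligned}\min\quad&\sum_i f_iy_i+\sum_{i,j}c_{i,j}x_{i,j}+\bar h(z)\\ \text{s.t.}\quad&\sum_i x_{i,j}+z_j=r_j,\quad z_j\ge0&&(j\in D)\\ &0\le x_{i,j}\le y_i\le1&&(i\in F,\ j\in D).\end{aligned}\tag{5}$$
Put $\eta:=10^{-4}/p$. The ellipsoid method [8] finds, in polynomial time, a feasible point of value at most $\mathrm{OPT}+\eta\le(1+\eta)\mathrm{OPT}$.

Fixing $z=0$ and omitting the penalty in (5) gives the standard LP of the problem without penalties. For metric instances, the algorithm of [3] finds a solution of expected cost at most $1.7245$ times the optimum of this LP. If all requirements are one, [11, Theorem 1.1] gives the factor $\alpha_*$. Accordingly, let $\beta:=\alpha_*$ if $R=1$, and $\beta:=1.7245$ otherwise.

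**Algorithm Threshold$(\theta)$**, for a rational $\theta\in(0,1)$

**Step 1:** Find $(x,y,z)$ as above.

**Step 2:** Put $k_j:=\lfloor r_j-z_j+1-\theta\rfloor$ for every client $j$.

**Step 3:** Run the $\beta$-approximation algorithm on the requirements $k_j$, without penalties, and output its assignment.

For the third algorithm, suppose that $h$ also has increasing marginals. Define
$$\Gamma_A(S):=h(d_A)-h(d_{A\cup S})\qquad(S\subseteq E).$$
When the current vector is $d$, a new pair containing $j$ gains $h(d)-h(d-\chi_j)\ge0$ if $d(j)\ge1$, and gains zero otherwise. Hence $\Gamma_A$ is monotone and submodular. It can therefore be maximized under a knapsack constraint within the factor $1-1/e>1/2$ [22].

**Algorithm Augment$(L)$**, for a guess $L$ of $\mathrm{OPT}$

**Step 1:** Let $A$ be the output of Threshold$(1/\lceil2\sqrt p\,\rceil)$.

**Step 2:** While $h(d_A)>2L$, do the following.

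- **(2-a)** For every $i\in F$ and every $b\in\{L/m,2L/m,\dots,(m+1)L/m\}$ with $b\ge f_i$, find $S_{i,b}\subseteq E_i$ with $f_i+c(S_{i,b})\le b$ whose gain $\Gamma_A$ is at least half the maximum possible.
- **(2-b)** Add to $A$ a set $S_{i,b}$ maximizing $\Gamma_A(S_{i,b})/b$. If no set has positive gain, abandon this guess.

**Step 3:** Delete the surplus pairs and output $A$.

We try $L=1,2,4,\dots$ up to twice the cost of an arbitrary assignment, and keep the best output.

## 4 Analysis

We begin with LocalSearch. The next lemma says that a large improvement exists whenever the true cost of the current assignment is well above the potential of some other assignment.

**Lemma 2.** Let $h$ be M♮-convex. For all assignments $A,A^*$ of finite cost,
$$(1+\varepsilon)f(A)+\omega(A)\le\Phi(A^*)+(m+1)\delta(A).$$

The proof is in Section 4.1.

**Theorem 3.** Let $h$ be an M♮-convex penalty whose finite values are integers, and let the connecting costs be arbitrary. LocalSearch runs in time polynomial in the input length and $1/\varepsilon$. Its output $A$ satisfies
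$$\xi(A)\le(1+\varepsilon)\sum_{i\in F}H_{\ell_i(A^*)}f_i+c(A^*)+h(d_{A^*})$$
for every assignment $A^*$. In particular, $\xi(A)\le(1+\varepsilon)H_n\cdot\mathrm{OPT}$.

**Proof.** At termination, $(m+1)\delta(A)\le\varepsilon f(A)$. Lemma 2 then gives $\xi(A)\le\Phi(A^*)$, which is the claimed inequality.

Let $\Phi_{\min}$ be the minimum of $\Phi$. In an iteration that does not terminate, $f(A)<(m+1)\delta(A)/\varepsilon$. By Lemma 2,
$$\Phi(A)-\Phi_{\min}\le(m+1)\delta(A)+2H_nf(A)\le\frac{3H_n(m+1)}{\varepsilon}\,\delta(A).$$
So the iteration multiplies $\Phi(A)-\Phi_{\min}$ by at most $1-\varepsilon/(3H_n(m+1))$. This difference is an integer multiple of $\varepsilon/n!$, and the algorithm stops when it is zero. The initial potential is at most $h(0)+c(E)+2H_n\sum_if_i$. Hence the number of iterations is polynomial. □

Next we consider penalties of degree $p$.

**Lemma 4.** The assignment $A$ found in Step 3 of Threshold$(\theta)$ satisfies
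$$\mathbb E[f(A)+c(A)]\le\frac\beta\theta\Big(\sum_if_iy_i+\sum_{i,j}c_{i,j}x_{i,j}\Big),\qquad h(d_A)\le(1-\theta)^{-p}\,\bar h(z).$$

**Proof.** Put $x'_{i,j}:=\min\{1,x_{i,j}/\theta\}$ and $y'_i:=\min\{1,y_i/\theta\}$. For the first bound, it suffices to show $\sum_ix'_{i,j}\ge k_j$ for every $j$.

Let $a$ be the number of facilities with $x_{i,j}\ge\theta$. We may assume $a\le k_j-1$. Since $\sum_ix_{i,j}\ge k_j-1+\theta$, the values $x_{i,j}$ of the remaining facilities sum to at least
$$(k_j-a-1)+\theta\ge\theta(k_j-a).$$
Thus $\sum_ix'_{i,j}\ge a+(k_j-a)=k_j$.

For the second bound, $d_A(j)=r_j-k_j$ is a non-negative integer smaller than $z_j+\theta$. If it is positive, then $z_j>d_A(j)-\theta\ge(1-\theta)d_A(j)$. Hence $d_A\le z/(1-\theta)$, and we apply monotonicity and (3). □

**Theorem 5.** For metric instances with a penalty of degree $p$, Threshold$(\theta)$ has expected ratio at most
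$$(1+\eta)\max\{\beta/\theta,\ (1-\theta)^{-p}\}.$$
A suitable $\theta$ gives a ratio below $2.725$ for $p=1$, and the ratio $(\beta+o(1))\,p/\ln p$ as $p\to\infty$.

**Proof.** The first claim follows from Lemma 4. For $p=1$, take $\theta=1.7245/2.7245$. For large $p$, take $\theta=\lfloor\ln p-\ln\ln p\rfloor/p$. Then $\beta/\theta=(\beta+o(1))\,p/\ln p$, and
$$(1-\theta)^{-p}=\exp\big(p\theta+O(p\theta^2)\big)\le(1+o(1))\,p/\ln p.\qquad\square$$

With increasing marginals, we can afford a much larger threshold. It leaves a penalty of up to $e^{O(\sqrt p)}\,\mathrm{OPT}$, but the greedy step pays only for the logarithm of this factor.

**Theorem 6.** For metric instances whose penalty has degree $p$ and increasing marginals, Augment is a randomized polynomial-time $O(\sqrt p)$-approximation algorithm.

**Proof.** Every iteration adds a new pair, so there are at most $mn$ iterations for each guess. Consider the guess with $\mathrm{OPT}\le L<2\,\mathrm{OPT}$.

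Let $A^*$ be optimal. For each facility $i$ used by $A^*$, let $b_i$ be the smallest multiple of $L/m$ exceeding $f_i+c(A^*\cap E_i)$. Each $b_i$ is tried in Step (2-a), and $\sum_ib_i\le2L$.

Consider an iteration starting with penalty $G:=h(d_A)>2L$. By submodularity and monotonicity,
$$\sum_i\Gamma_A(A^*\cap E_i)\ge\Gamma_A(A^*)\ge G-\mathrm{OPT}\ge G/2.$$
So some $i$ has $\Gamma_A(A^*\cap E_i)/b_i\ge G/(4L)$. If the selected set has budget $b$, it therefore gains at least $bG/(8L)$. The iteration costs at most $b$ and multiplies the penalty by at most $e^{-b/(8L)}$.

Put $\theta:=1/\lceil2\sqrt p\,\rceil\le1/2$. By Lemma 4, the initial penalty is at most $2L(1-\theta)^{-p}\le2Le^{\sqrt p}$. Before the last iteration, the penalty still exceeds $2L$. Hence the budgets of all earlier iterations sum to at most $8L\sqrt p$.

The last budget and the final penalty are each at most $2L$. The expected total cost is at most
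$$\beta\lceil2\sqrt p\,\rceil(1+\eta)\,\mathrm{OPT}+(8\sqrt p+4)L\le30\sqrt p\cdot\mathrm{OPT}.\qquad\square$$

The penalty of [14] can be added to these classes at a constant extra cost.

**Corollary 7.** Consider metric instances with $h=h_1+h_2$, where $h_1$ has degree one and both summands have oracles. If $h_2$ is monotone and is as in Theorem 3, the ratio $(1+\varepsilon)H_n+2.725$ is achievable in expectation. If $h_2$ is as in Theorem 6, the ratio $O(\sqrt p)$ is achievable in expectation.

**Proof.** Solve the instances with penalties $h_1$ and $h_2$ separately. Each has optimum at most $\mathrm{OPT}$. Give every client the larger of its two sets of connections. By monotonicity, the resulting cost is at most the sum of the two costs. □

### 4.1 Proof of Lemma 2

We split the difference between $A$ and $A^*$ into $m+1$ moves, such that every pair of $A\setminus A^*$ is dropped in exactly one move.

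Put $S_i:=(A^*\setminus A)\cap E_i$ and $B_0:=A^*$. For $i=1,\dots,m$, apply (2) to $A$, $B_{i-1}$ and $S_i$. This gives $T_i\subseteq A\setminus B_{i-1}$ such that the sets
$$Z_i:=(A\setminus T_i)\cup S_i,\qquad B_i:=(B_{i-1}\setminus S_i)\cup T_i$$
satisfy $\omega(A)+\omega(B_{i-1})\ge\omega(Z_i)+\omega(B_i)$. In particular, both sets have finite values.

At the end, $B_m\subseteq A$. Put $Z_0:=B_m$ and $T_0:=A\setminus B_m$. No pair of $A$ is ever removed from the sets $B_i$, so $T_0,\dots,T_m$ partition $A\setminus A^*$. Adding the $m$ inequalities gives
$$\sum_{i=0}^m\big(\omega(Z_i)-\omega(A)\big)\le\omega(A^*)-\omega(A).\tag{6}$$

Next we compare these moves with those examined by the algorithm. For integers $s\ge0$ and $k\ge1$,
$$H_s\le H_k+\frac{s-k}{k},\tag{7}$$
with equality if $k=\max\{1,s\}$.

Fix $i$ and $k$. Apply (7) with this $k$ at facility $i$, and with $\ell_{i'}(A)$ in place of $k$ at every other facility $i'$ used by $A$. This gives an upper bound on $\Phi(Z)$ for all $Z\subseteq A\cup E_i$. The bound differs from (4) by a constant, so it is minimized at $A_{i,k}$. Given $Z$, take $k=\max\{1,\ell_i(Z)\}$. We obtain
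$$-\delta(A)\le\omega(Z)-\omega(A)-\pi_A\big((A\setminus Z)\setminus E_i\big)+g_i\big(H_{\ell_i(Z)}-H_{\ell_i(A)}\big).\tag{8}$$

Apply (8) to $Z_i$, and put $a_i:=\ell_i(A\cap A^*)$. Deleting $T_i\cap E_i$ lowers the term of facility $i$ in $\Phi$ by at least $\pi_A(T_i\cap E_i)$. At least $a_i$ pairs remain at $i$. Since $a_i+|S_i|=\ell_i(A^*)$, adding $S_i$ then raises this term by at most $g_i(H_{\ell_i(A^*)}-H_{a_i})$. Hence
$$-\delta(A)\le\omega(Z_i)-\omega(A)-\pi_A(T_i)+g_i\big(H_{\ell_i(A^*)}-H_{a_i}\big)\qquad(i\in F).$$
The same argument for $Z_0$, with any facility in (8), gives
$$-\delta(A)\le\omega(Z_0)-\omega(A)-\pi_A(T_0).$$
Adding these $m+1$ inequalities and using (6), we have
$$-(m+1)\delta(A)\le\Phi(A^*)-\omega(A)-\pi_A(A\setminus A^*)-\sum_ig_iH_{a_i}.$$
The shares at facility $i$ sum to at most $g_i$, and $H_{a_i}\ge1$ when $a_i\ge1$. Thus $\sum_ig_iH_{a_i}\ge\pi_A(A\cap A^*)$. The lemma follows from $\pi_A(A)=(1+\varepsilon)f(A)$. □

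## 5 Lower Bounds

All instances in this section have $R=1$. The first three constructions put the facilities on a line with a large spacing, and put every client at the position of a facility.

**Theorem 8.** For every $\varepsilon>0$, it is NP-hard to achieve ratio $(1-\varepsilon)\ln n$ for monotone M♮-convex penalties, even on a line with $R=1$.

**Proof.** It is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance [5]. Given such an instance with $m$ sets, create a facility of cost one for each set, with spacing $m+1$.

For every element $u$ and every set containing it, put a client at the corresponding facility. Let $G_u$ be the group of these clients. Then $n\le N$. Define
$$h(d):=(m+1)\sum_u\max\{0,\ d(G_u)-|G_u|+1\}.$$
The groups are disjoint, so $h$ is M♮-convex.

A cover gives an assignment of no larger cost. Conversely, an assignment of cost at most $m$ has zero connecting cost and serves a client in every group, so its facilities form a cover. An assignment of larger cost is worse than the cover by all sets. □

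The next theorem shows that increasing marginals cannot replace M♮-convexity in Theorem 3.

**Theorem 9.** For monotone penalties with increasing marginals, every randomized algorithm with polynomially many queries to $h$ has ratio $\Omega(n/\log^2n)$, even on a line with $R=1$.

**Proof.** Take $n$ facilities of cost one with spacing $n$, each with one client. Choose a uniformly random set $X$ of $s:=\lceil\log_2^2n\rceil$ clients. A rejected set $Z$ pays $n2^{|Z|}$ if $|Z|>n/2$ and $Z\cap X\ne\emptyset$, and pays zero otherwise. Rejecting one more client at least doubles the penalty, so the marginals are increasing. Serving $X$ shows that $\mathrm{OPT}\le s$.

A fixed set with $|Z|>n/2$ misses $X$ with probability at most $2^{-s}$. Hence, with probability $1-o(1)$, the queried values and the penalty of the output are those of the function defined without the condition $Z\cap X\ne\emptyset$. Under that function, every assignment costs at least $n/2$. □

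For the lower bound matching Theorem 6, we need a covering problem in which no algorithm does much better than random selection.

**Lemma 10.** Assume the Unique Games Conjecture. Fix an integer $q\ge2$ and a number $\kappa\in(0,1)$, and put $k:=q+1$. Given a probability distribution $w$ on a finite set $V$ and a distribution on $k$-tuples from $V$, it is NP-hard to distinguish the following cases.

1. Some $X\subseteq V$ with $w(X)=1/q$ misses a random tuple with probability at most $\kappa$.
2. Every $X\subseteq V$ misses a random tuple with probability at least $(1-w(X))^k-\kappa$.

The proof follows the method of [1] and is in Section 5.1.

**Theorem 11.** Assume the Unique Games Conjecture. For every sufficiently large $p$, it is NP-hard to achieve ratio $0.6\sqrt p$ for M♮-convex penalties of degree $p$, even on a line with $R=1$.

**Proof.** Put
$$k:=\lfloor0.9\sqrt p\rfloor,\qquad q:=k-1,\qquad W:=0.01\,(1-1/k)^{-p},\qquad\kappa:=0.01/W.$$
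Take an instance from Lemma 10. Create a facility of cost $q\,w(v)$ for each $v\in V$, with spacing $p$. For each tuple $e$, create a group $G_e$ of $k$ clients, one at each entry of $e$. Define
$$\bar h(z):=W\sum_e\Pr[e]\,\big(z(G_e)/k\big)^p.$$
The groups are disjoint, so this penalty is M♮-convex, and it has degree $p$. All costs can be scaled to integers.

In the first case of Lemma 10, open $X$ and serve the clients located there. The cost is at most
$$1+W\big((1-1/k)^p+\kappa\big)=1.02.$$

In the second case, consider an assignment with open set $X$. If its connecting cost is positive, it costs at least $p$. If $w(X)\ge0.7$, it costs at least $0.7q\ge0.63\sqrt p-1.4$. Otherwise, every group whose tuple is missed by $X$ is entirely rejected. Since $\ln(1/0.3)<1.21$, the penalty is then at least
$$W(0.3^k-\kappa)\ge0.01\,\big(e^{p/k-1.21k}-1\big)\ge0.01\,\big(e^{0.02\sqrt p}-1\big).$$
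For large $p$, all three bounds exceed $1.02\cdot0.6\sqrt p$. □

Finally, we show that Theorem 5 has the correct leading constant when $R=1$. This bound needs no complexity assumption.

**Theorem 12.** Fix a sufficiently large $p$. For penalties of degree $p$, every randomized algorithm with $2^{o(n)}$ queries to $\bar h$ has ratio at least $(\alpha_*-o(1))\,p/\ln p$, where $o(1)$ refers to $p\to\infty$. This holds even if $R=1$, all connecting costs are $1$ or $3$, and $\bar h$ is the $p$-th power of a monotone norm.

**Proof.** Put $s:=\lceil\ln p\rceil+1$ and $n_0:=\binom ps$. A *block* has $p$ facilities, each of cost $\lceil(\alpha_*-1)sn_0/p\rceil$. It has one client for each $s$-subset of these facilities, and this client is *adjacent* to the members of its subset.

Take $T$ blocks, so that $n=Tn_0$. Adjacent pairs have connecting cost $1$, and all other pairs have cost $3$. The instance is metric.

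*The penalty.* Select one facility uniformly and independently in each block. Let $Z^*$ be the set of clients adjacent to no selected facility. Define
$$K:=\{w\in\mathbb R_+^D\mid w(D)\le1,\ w(j)\le s/n\text{ for all }j\},\qquad K^*:=\{w\in K\mid w(Z^*)\le1-(s-1)/p\}.$$
For $z\ge0$, put $N(z):=\max_{w\in K}w\cdot z$ and $N^*(z):=\max_{w\in K^*}w\cdot z$. Both define monotone norms. The penalty is $\bar h:=3n\,(N^*)^p$.

Open the selected facilities and reject $Z^*$. The penalty is at most $3n(1-(s-1)/p)^p\le3n/p$. The opening and connecting costs sum to at most $\alpha_*sn/p+T$, and $T\le n/p$. Thus, for every selection,
$$\mathrm{OPT}\le(\alpha_*s+4)\,n/p.\tag{9}$$

*The selection is hidden.* Fix $z\ge0$, and choose $w\in K$ with $w(D)=1$ and $w\cdot z=N(z)$. The quantity $w(D\setminus Z^*)$ has mean $s/p$. It is a sum of $T$ independent variables with values in $[0,s/T]$. By Hoeffding's inequality,
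$$\Pr[N^*(z)\ne N(z)]\le\Pr[w\notin K^*]\le\exp\big(-2T/(ps)^2\big).$$

Fix the random bits of the algorithm, and run it with the penalty $3nN^p$. Apply a union bound to its queries and to the vector $d_A$ of its output. With probability tending to one as $T\to\infty$, it returns the same assignment at the same cost under $\bar h$.

*Every assignment is expensive under $3nN^p$.* If at least $n/s$ clients are rejected, the penalty is $3n>\alpha_*^2n$.

Otherwise, charge each client $1$ if it is adjacent to an open facility, and $3$ if it is not. These charges exceed the true connecting cost by at most $3n/s$. Consider a block with $t$ open facilities, and put $\gamma:=ts/p$. Its opening cost and charges sum to at least
$$n_0\left((\alpha_*-1)\gamma+1+2\binom{p-t}{s}\Big/\binom ps\right).$$
If $\gamma\ge3$, this exceeds $\alpha_*^2n_0$. If $\gamma<3$, the quotient of binomial coefficients is at least $(1-t/(p-s))^s=e^{-\gamma}-o(1)$, uniformly in $\gamma$. The function $(\alpha_*-1)\gamma+1+2e^{-\gamma}$ attains its minimum $\alpha_*^2$ at $\gamma=\alpha_*$.

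So every assignment costs at least $(\alpha_*^2-o(1))\,n$ under $3nN^p$. For large $T$, some selection therefore forces this expected cost under $\bar h$. Dividing by (9) proves the theorem. □

### 5.1 Proof of Lemma 10

Consider the distribution on $\{0,1\}^k$ that gives probability $1/q^2$ to the all-ones vector and probability $(q-1)/q^2$ to each unit vector. Its coordinates are pairwise independent with mean $1/q$, and it never gives the zero vector. Mix it with the product distribution of the same marginals, giving the latter weight $\kappa/2$. The result $\mu$ is pairwise independent and has full support.

We use the following theorem of Mossel [17] (see also [1]). There are $\tau>0$ and an integer $t$, depending only on $\mu$ and $\kappa$, with the following property. Draw $x^1,\dots,x^k\in\{0,1\}^M$ so that the columns $(x^1_a,\dots,x^k_a)$ are independent samples from $\mu$. If all degree-$t$ influences of $g\colon\{0,1\}^M\to[0,1]$ are less than $\tau$, then
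$$\Big|\,\mathbb E\prod_{l=1}^kg(x^l)-(\mathbb Eg)^k\Big|\le\kappa/2.\tag{10}$$
Influences are taken under the product measure with bias $1/q$. The degree-$t$ influences are convex in $g$, each is at most one, and they sum to at most $t$.

A unique game consists of a biregular bipartite graph with sides $U,U'$ and a permutation $\sigma_{uv}$ of $\{1,\dots,M\}$ for each edge. A labeling $\lambda$ satisfies the edge $uv$ if $\sigma_{uv}(\lambda(v))=\lambda(u)$. The conjecture [15] states that for every $\zeta>0$ there is $M$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. Choose $\zeta$ so that $k\zeta\le\kappa/2$ and $4t\zeta/\tau^2\le\kappa/2$.

Let $V:=U'\times\{0,1\}^M$. Let $w$ be uniform in the first component and have bias $1/q$ in the second. To draw a tuple, choose a uniform $u\in U$, independent neighbors $v_1,\dots,v_k$ of $u$, and $x^1,\dots,x^k$ as above. The entries of the tuple are $(v_l,\ x^l\circ\sigma_{uv_l})$.

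Suppose that $\lambda$ has value at least $1-\zeta$. The set $X:=\{(v,x)\mid x_{\lambda(v)}=1\}$ has weight $1/q$. It misses the tuple only if some edge $uv_l$ is unsatisfied or the column $\lambda(u)$ is zero. This has probability at most $k\zeta+\kappa/2\le\kappa$.

Now suppose that the game has value at most $\zeta$, and fix $X\subseteq V$. Let $g_v(x)$ be the indicator of $(v,x)\notin X$. Let $g_u(x)$ be the average of $g_v(x\circ\sigma_{uv})$ over the neighbors $v$ of $u$. The probability that $X$ misses the tuple is $\mathbb E_u\mathbb E\prod_lg_u(x^l)$.

Call $u$ *bad* if some coordinate has degree-$t$ influence at least $\tau$ on $g_u$, and label $u$ by such a coordinate. By convexity, for at least a $\tau/2$ fraction of the neighbors $v$, the corresponding coordinate has influence at least $\tau/2$ on $g_v$. Each $v$ has at most $2t/\tau$ such coordinates, and we label it by a random one. This is the decoding of [7]. It satisfies an expected fraction at least $\tau^2/(4t)$ of the edges at every bad vertex. Hence the fraction of bad vertices is at most $4t\zeta/\tau^2\le\kappa/2$.

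By (10) and Jensen's inequality, $X$ misses the tuple with probability at least
$$\mathbb E_u(\mathbb Eg_u)^k-\kappa\ge(1-w(X))^k-\kappa.\qquad\square$$

## 6 Conclusion

For M♮-convex penalties, the best ratio is asymptotically $\ln n$, the same as for set cover [6], and only the opening cost has to bear this loss. For metric instances with a penalty of degree $p$, the best ratio has order $p/\log p$. Increasing marginals lower it to order $\sqrt p$, which is optimal under the Unique Games Conjecture.

We have not determined three constants. The first is the coefficient of $\sqrt p$, for which our lower bound is also conditional. The second is the coefficient of $p/\ln p$ for arbitrary requirements, which we place between $\alpha_*$ and $1.7245$. The third is the exact ratio for the Lovász extensions of [14], which we have not tried to optimize.
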